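# Second-order Fritz John conditions for inequality constrained problems: an approximation scheme and its limits

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the cost of reaching the second-order conditions of Fritz John type in which the multipliers depend on the critical direction. Suppose that the data are $C^2$ with gradients and Hessians of norm at most one, that the Hessians have a known modulus of continuity, and that a feasible point with bounded objective gap is given. For $n$ variables and $m$ constraints, a randomized method finds a feasible point satisfying an $\varepsilon$-version of these conditions in $n^3(m+2)^{O(1/\varepsilon^2)}$ expected real operations. As $\varepsilon\to0$, every accumulation point of such points satisfies the exact conditions. No convexity, constraint qualification or strict complementarity is needed. Under the randomized gap exponential time hypothesis, the order of the exponent is optimal already for quadratic data. The sufficient condition for an isolated minimum of order two can be verified in polynomially many steps when it holds with a fixed margin. In contrast, for $C^{1,1}$ data and a bounded number of constraints, exponentially many evaluations may be needed to move to another feasible point from one that violates the conditions robustly.

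**Keywords** Second-order conditions for optimality · Lagrange multipliers · Quadratic inequalities · Approximation scheme · Nonsmooth optimization · Oracle complexity

## 1 Introduction

Consider the problem

$$\text{Minimize } f_0(x)\ \text{ subject to } x\in X,\quad f_i(x)\le 0,\quad i=1,\dots,m, \tag{P}$$

where $X\subseteq\mathbf R^n$ is open. For $C^2$ data, Ben-Tal [6] gave necessary and sufficient second-order conditions that differ only in the strictness of one inequality. They involve the whole critical cone and need no constraint qualification, but the multiplier depends on the direction. Conditions of this form were extended to $C^1$ data by Ginchev and Ivanov [10], and to classes of locally Lipschitz data by Ivanov [14]. We ask whether a point satisfying them can be found efficiently, and whether the answer survives the passage to nonsmooth data.

The known evidence is discouraging even for smooth problems. Testing the exact conditions is co-NP-hard [18], and the limit points of barrier methods may violate them [11]. Methods therefore usually aim at a weaker condition on a subspace [1] or assume strict complementarity [16]. Others solve nonconvex subproblems globally, and either count only evaluations [8] or take time exponential in the number of constraints [21]. Such subproblems are polynomially solvable when the number of constraints is fixed [5,7]. For nonsmooth data, Grimmer and Jia [12] compute approximate first-order Fritz John points of Lipschitz problems. Guan and So [13] compute Goldstein approximate second-order stationary points of unconstrained $C^{1,1}$ functions with polynomially many evaluations.

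We prove that, for normalized $C^2$ data and a feasible starting point, the full conditions can be reached to any fixed accuracy at a cost polynomial in both $n$ and $m$ (Theorems 2 and 3). The main tool is an approximation scheme for arbitrary systems of quadratic inequalities on a ball (Theorem 1). The order of the exponent is optimal under a standard complexity hypothesis (Theorem 4). The same tool verifies the sufficient condition when it holds with a margin (Theorem 5). Finally, the conclusion fails for $C^{1,1}$ data, and hence for regular Lipschitz data (Theorem 6). The accuracy is absolute and is measured in each constraint separately. The constants are large, and we make no claim of practical efficiency.

Several ingredients come from elsewhere. Measuring optimality by Taylor models on a ball follows Cartis, Gould and Toint [8], and randomized rounding of semidefinite relaxations is classical [19]. The alternative between rounding and searching a small eigenspace is related to [2,4], and to the multipliers of bounded index of Arutyunov [3]. Hiding a random direction from an oracle goes back to [20]. The key point in Theorem 1 is that the logarithm of the cost of each search is paid for by a proportional decrease of the squared distance to a solution.

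We now fix the notation. The Euclidean norm is $|\cdot|$, its closed unit ball is $B$, the spectral norm is $\|\cdot\|$, and $\langle H,\Sigma\rangle=\operatorname{tr}H\Sigma$. The letter $C$ denotes absolute constants. Let $S$ be the feasible set of (P). For $x\in S$, let $I_0(x)$ consist of $0$ and the indices of the active constraints. A direction $d$ is *critical* if $\langle\nabla f_i(x),d\rangle\le0$ for all $i\in I_0(x)$. Put

$$\Lambda(x)=\Big\{(\lambda_i)_{i\in I_0(x)}\ \Big|\ \lambda_i\ge0,\ \sum\lambda_i=1,\ \sum\lambda_i\nabla f_i(x)=0\Big\}.$$

**Definition 1** [6] A point $x\in S$ satisfies the *second-order Fritz John condition* if for every critical $d$ there is $\lambda\in\Lambda(x)$ with

$$\sum\lambda_i\langle\nabla^2f_i(x)d,d\rangle\ge0. \tag{1}$$

It satisfies the *sufficient condition* if (1) can be made strict for every critical $d\ne0$.

The first property holds at every local minimizer. The second implies that $x$ is an isolated local minimizer of order two [6,10].

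**Assumption (A)** For some $\delta\in(0,1]$ we have $S+\delta B\subseteq X$. The data are $C^2$, and for all $i$ and all $x,y\in X$,

$$|\nabla f_i(x)|\le1,\qquad \|\nabla^2f_i(x)\|\le1,\qquad \|\nabla^2f_i(x)-\nabla^2f_i(y)\|\le\omega(|x-y|).$$

Here $\omega\le2$ is a known nondecreasing function with $\omega(+0)=0$.

Put $\rho(t)=\int_0^t(t-s)\omega(s)\,ds$. This function is nondecreasing, is $2$-Lipschitz on $[0,1]$, and satisfies $\rho(t)=o(t^2)$. For quadratic data one may take $\rho=0$. Define

$$Q_i(x,v)=c_i(x)+\langle\nabla f_i(x),v\rangle+\tfrac12\langle\nabla^2f_i(x)v,v\rangle,$$

where $c_0=0$ and $c_i=f_i$ for $i\ge1$. For $x\in S$ and $|v|\le\delta$, Taylor's formula gives

$$f_0(x+v)-f_0(x)\le Q_0(x,v)+\rho(|v|),\qquad f_i(x+v)\le Q_i(x,v)+\rho(|v|)\quad(i\ge1). \tag{2}$$

**Definition 2** A point $x\in S$ is an *$(\varepsilon,\delta)$-point* if no $v\in\delta B$ solves the system

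$$Q_i(x,v)+\rho(|v|)\le-\varepsilon,\qquad i=0,1,\dots,m.$$

In the upper bounds we count operations over the reals. Drawing a standard normal variable or evaluating $\rho$ costs one operation, and a symmetric eigenvalue decomposition costs $O(n^3)$. We use the following bound for online gradient ascent.

**Lemma 1** [22] *Let $\Lambda$ be a nonempty closed convex subset of the unit simplex of $\mathbf R^N$, and let $\lambda^1\in\Lambda$. For $t=1,\dots,T$ let $\pi^t\in[-4,4]^N$, possibly depending on $\lambda^t$. Let $\lambda^{t+1}$ be the projection of $\lambda^t+(8NT)^{-1/2}\pi^t$ onto $\Lambda$. Then*

$$\max_{\lambda\in\Lambda}\frac1T\sum_t\langle\lambda,\pi^t\rangle\le\frac1T\sum_t\langle\lambda^t,\pi^t\rangle+\sqrt{32N/T}.$$

## 2 An alternative for systems of quadratic inequalities

Consider quadratic functions on $\mathbf R^n$,

$$q_i(v)=c_i+\langle g_i,v\rangle+\tfrac12\langle H_iv,v\rangle,\qquad |c_i|\le2,\quad |g_i|\le1,\quad \|H_i\|\le1, \tag{3}$$

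where $i=1,\dots,N$ and each $H_i$ is symmetric. Given vectors $p_1,\dots,p_N$, put

$$\Lambda=\Big\{\lambda\in\mathbf R^N\ \Big|\ \lambda\ge0,\ \sum\lambda_i=1,\ \sum\lambda_ip_i=0\Big\}.$$

Write $q_\lambda=\sum\lambda_iq_i$ and $H_\lambda=\sum\lambda_iH_i$. We study the system

$$v\in B,\qquad q_\lambda(v)\le0\quad\text{for all }\lambda\in\Lambda. \tag{4}$$

If all $p_i$ vanish, the inequalities say that $q_i(v)\le0$ for all $i$. In general, by linear programming duality, they say that $q_i(v)+\langle p_i,z\rangle\le0$ for some $z$ and all $i$. This is the form of the primal conditions in [6,14].

By a *step* we mean an eigenvalue decomposition, a projection onto a polytope of the form $\Lambda$, or $O(Nn^2+n^3)$ operations. The projection is a convex quadratic program. When all $p_i$ vanish, it takes $O(N\log N)$ operations.

**Theorem 1** (Approximate alternative) *Let (3) hold and let $0<\varepsilon\le1$. There is a randomized method which, in an expected number of at most $(N+1)^{C/\varepsilon^2}$ steps, either finds $v\in B$ with $q_\lambda(v)\le\varepsilon$ for all $\lambda\in\Lambda$, or reports that (4) has no solution. Its answer is always correct.*

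Append $q_{N+1}(v)=(|v|^2-1)/2$ with $p_{N+1}=0$. This replaces $\Lambda$ by the convex hull of $\Lambda$ and the last unit vector, and does not change (4). We keep the notation $\Lambda$. Set

$$\eta=\frac{\varepsilon}{12},\qquad \theta=\frac{\eta^2}{20\log(2N+2)},\qquad \mathcal K=\{\Sigma\mid 0\preceq\Sigma\preceq\theta I,\ \operatorname{tr}\Sigma\le1\}.$$

**Lemma 2** *Given $a\in B$, one can find in $O(N/\eta^2)$ steps either $\Sigma\in\mathcal K$ with*

$$q_\lambda(a)+\tfrac12\langle H_\lambda,\Sigma\rangle\le2\eta\quad\text{for all }\lambda\in\Lambda, \tag{5}$$

*or $\lambda\in\Lambda$ with*

$$q_\lambda(a)+\tfrac12\langle H_\lambda,\Sigma\rangle>\eta\quad\text{for all }\Sigma\in\mathcal K. \tag{6}$$

*Proof* Run the iteration of Lemma 1 with $T=\lceil32(N+1)/\eta^2\rceil$. Given $\lambda^t$, let $\Sigma^t$ minimize $\langle H_{\lambda^t},\cdot\rangle$ over $\mathcal K$. It is obtained by assigning weights of at most $\theta$ greedily to the negative eigenvalues, starting with the smallest, up to total weight one. Put

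$$\pi_i^t=q_i(a)+\tfrac12\langle H_i,\Sigma^t\rangle\in[-4,4].$$

If $\langle\lambda^t,\pi^t\rangle>\eta$ for some $t$, then $\lambda^t$ satisfies (6). Otherwise the average of the $\Sigma^t$ satisfies (5), by Lemma 1. □

In the first case we can round.

**Lemma 3** *Let $a\in B$ and $\Sigma\in\mathcal K$ satisfy (5), and let $\xi$ be a standard normal vector. With probability at least $1/2$, we have $q_\lambda(a+\Sigma^{1/2}\xi)\le3\eta$ for all $\lambda\in\Lambda$.*

*Proof* Fix $i$ and put $b=\Sigma^{1/2}\nabla q_i(a)$ and $A=\Sigma^{1/2}H_i\Sigma^{1/2}$. Then

$$Z_i:=q_i(a+\Sigma^{1/2}\xi)-q_i(a)-\tfrac12\langle H_i,\Sigma\rangle=\langle b,\xi\rangle+\tfrac12(\langle A\xi,\xi\rangle-\operatorname{tr}A).$$

We have $|b|^2\le4\theta$, $\|A\|\le\theta$ and $\operatorname{tr}A^2\le\operatorname{tr}\Sigma^2\le\theta$. Work in an eigenbasis of $A$, with eigenvalues $\alpha_j$. For $0\le t\le1/(2\theta)$,

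$$\mathbb E\,e^{tZ_i}=\prod_j\frac{e^{-t\alpha_j/2}}{\sqrt{1-t\alpha_j}}\exp\frac{t^2b_j^2}{2(1-t\alpha_j)}\le\exp\big(\tfrac12t^2\operatorname{tr}A^2+t^2|b|^2\big)\le e^{5\theta t^2}.$$

Taking $t=\eta/(10\theta)$ gives $\mathbb P(Z_i>\eta)\le e^{-\eta^2/(20\theta)}=1/(2N+2)$. Thus all $Z_i$ are at most $\eta$ with probability at least $1/2$, and the claim follows from (5). □

In the second case the multiplier tells us where to look for a solution.

**Lemma 4** *Let $a\in B$ and $\lambda\in\Lambda$ satisfy (6). Let $e_1,\dots,e_n$ be orthonormal eigenvectors of $H_\lambda$ with eigenvalues $\mu_1\le\dots\le\mu_n$. For $r=1,\dots,n$ put*

$$D_r=\Big\{\sqrt\theta\sum_{j\le r}z_je_j\ \Big|\ z\in\mathbf Z^r,\ \sum|z_j|\le2r\Big\},$$

*and add the vector $-\frac\eta4\nabla q_\lambda(a)$ to $D_1$. Then $D_r$ has at most $13^r$ elements. Moreover, if $q_\lambda(v)\le0$ and $|v-a|\le1$, there are $r$ and $h\in D_r$ with*

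$$|v-a-h|^2\le|v-a|^2-\tfrac34\theta r. \tag{7}$$

*Proof* The bound on the cardinality follows from

$$\#\Big\{z\in\mathbf Z^r\ \Big|\ \sum|z_j|\le2r\Big\}\le\sum_{z\in\mathbf Z^r}2^{2r-\sum|z_j|}=12^r. \tag{8}$$

Put $w=v-a$ and $g=\nabla q_\lambda(a)$, so that $|g|\le2$. Let $P_r$ be the orthogonal projector onto the span of $e_1,\dots,e_r$. There are three cases.

$1^0$) Suppose that $\langle g,w\rangle<-\eta$. Then $|w+\frac\eta4g|^2\le|w|^2-\eta^2/4$, which gives (7) with $r=1$.

$2^0$) Suppose that $|P_rw|>\ell:=\sqrt{\theta r}$ for some $r$. Round each coordinate of $\ell P_rw/|P_rw|$ to the nearest multiple of $\sqrt\theta$, and call the result $h$. The rounding error has norm at most $\ell/2$. The corresponding integer vector satisfies $|z|\le\frac32\sqrt r$, so $h\in D_r$. Also $|P_rw-h|\le|P_rw|-\ell/2$. Hence

$$|w|^2-|w-h|^2=|P_rw|^2-|P_rw-h|^2\ge\ell|P_rw|-\ell^2/4\ge\tfrac34\theta r.$$

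$3^0$) Suppose that $\langle g,w\rangle\ge-\eta$ and $|P_rw|^2\le\theta r$ for all $r$. Define $\sigma_j\in[0,\theta]$ by

$$\sigma_1+\dots+\sigma_r=\min(\theta r,|w|^2),\qquad r=1,\dots,n.$$

These partial sums are at least $|P_rw|^2$, with equality for $r=n$. Since the $\mu_j$ are nondecreasing, summation by parts gives $\sum\mu_j\sigma_j\le\langle H_\lambda w,w\rangle$. The matrix $\Sigma=\sum\sigma_je_je_j^T$ belongs to $\mathcal K$. By (6),

$$q_\lambda(v)=q_\lambda(a)+\langle g,w\rangle+\tfrac12\langle H_\lambda w,w\rangle\ge q_\lambda(a)+\tfrac12\langle H_\lambda,\Sigma\rangle-\eta>0.$$

So this case cannot occur. □

*Proof of Theorem 1* We grow a tree whose nodes are points of $B$ with integer weights at most $K=\lfloor4/(3\theta)\rfloor$. The root is the origin, with weight zero. At a node $a$ of weight $j$ we apply Lemma 2.

If it returns $\Sigma$, we sample as in Lemma 3 until all $Z_i\le\eta$. This takes at most two trials on average. The resulting point $v'$ satisfies $q_\lambda(v')\le3\eta$ on $\Lambda$, and in particular $|v'|\le1+3\eta$. Projecting $v'$ onto $B$ changes each $q_i$ by at most $9\eta$. We return the projection and stop.

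If Lemma 2 returns $\lambda$, then for every $r\le\min(n,K-j)$ and every $h\in D_r$ we create a child of weight $j+r$. It is the projection of $a+h$ onto $B$. If the tree is exhausted, we report that (4) has no solution.

An integer $j\ge1$ is an ordered sum of positive integers in $2^{j-1}$ ways. Hence at most $26^j$ nodes have weight $j$, and the tree has at most $26^{K+1}=(N+1)^{O(1/\varepsilon^2)}$ nodes. This proves the bound on the number of steps.

Suppose that the tree is exhausted although some $v$ solves (4). Call a node $a$ of weight $j$ *good* if $|v-a|^2\le1-\frac34\theta j$. The root is good. At a good node, Lemma 4 gives $r$ and $h\in D_r$ with

$$0\le|v-a-h|^2\le1-\tfrac34\theta(j+r).$$

Thus $j+r\le K$, and the corresponding child belongs to the tree. It is good, because projection onto $B$ does not increase the distance to $v$. Every good node therefore has a good child, which is impossible in a finite tree. □

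## 3 Conditions for local optimality and their complexity

We first show that Definition 2 approximates the full condition of Definition 1.

**Theorem 2** (Necessary conditions) *Let (A) hold.*

(i) *If $\bar x$ minimizes $f_0$ over $S\cap(\bar x+\delta B)$, then $\bar x$ is an $(\varepsilon,\delta)$-point for every $\varepsilon>0$.*

(ii) *If $x_k$ are $(\varepsilon_k,\delta)$-points, $\varepsilon_k\to0$ and $x_k\to\bar x$, then $\bar x$ is feasible and satisfies the second-order Fritz John condition.*

*Proof* Part (i) follows from (2). In (ii), we have $\bar x\in X$ because $S+\delta B\subseteq X$, so $\bar x\in S$ by continuity. Passing to the limit gives

$$\max_iQ_i(\bar x,v)+\rho(|v|)\ge0\quad\text{for all }v\in\delta B. \tag{9}$$

Let $d$ be critical. Suppose that some $z$ satisfies

$$\langle\nabla f_i(\bar x),z\rangle+\langle\nabla^2f_i(\bar x)d,d\rangle<0,\qquad i\in I_0(\bar x). \tag{10}$$

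Put $v=td+\frac12t^2z$. For $i\in I_0(\bar x)$, the number $Q_i(\bar x,v)+\rho(|v|)$ is at most $t^2/2$ times the left side of (10), plus $o(t^2)$. For the other indices it tends to $f_i(\bar x)<0$. This contradicts (9) for small $t>0$.

Hence the affine set formed by the left sides of (10), as $z$ varies, misses the open negative orthant. A separating functional, after normalization, belongs to $\Lambda(\bar x)$ and satisfies (1). □

**Theorem 3** (Approximation scheme) *Let (A) hold and let $0<\varepsilon\le\delta$. Suppose that $x_0\in S$ is given and $\Delta=f_0(x_0)-\inf_Sf_0<\infty$. There is a randomized method with feasible iterates which always returns an $(\varepsilon,\delta)$-point. It evaluates the data and their first two derivatives at no more than $1+2\Delta/\varepsilon$ points. Its expected number of operations is at most*

$$(1+\Delta/\varepsilon)\,n^3\,(m+2)^{C\delta^2/\varepsilon^2}.$$

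*Proof* $1^0$) Fix $x$, numbers $b_0,\dots,b_m$ and $\kappa\in(0,\delta]$. Consider the system

$$v\in\delta B,\qquad Q_i(x,v)+\rho(|v|)\le b_i,\quad i=0,\dots,m. \tag{11}$$

We show that in $n^3(m+2)^{O(\delta^2/\kappa^2)}$ expected operations one can either prove it inconsistent or solve it with each $b_i$ replaced by $b_i+\kappa$.

Let $J=\lceil4\delta/\kappa\rceil$ and $r_j=j\delta/J$. For $j=1,\dots,J$ apply Theorem 1, with all $p_i=0$ and accuracy $\kappa/(2\delta)$, to

$$q_i(u)=\delta^{-1}\big(Q_i(x,r_ju)+\rho(r_j)-b_i-\kappa/2\big).$$

The bounds on $g_i$ and $H_i$ in (3) hold. If some $q_i(0)>2$, then $q_i>0$ on $B$ and we skip this $j$. If $q_i(0)<-2$, we raise the constant term to $-2$, which leaves $q_i$ negative on $B$.

If Theorem 1 returns $u$, then $v=r_ju$ solves the relaxed system. If $v$ solves (11) and $r_{j-1}\le|v|\le r_j$, then $\rho(r_j)\le\rho(|v|)+\kappa/2$, so $q_i(v/r_j)\le0$ for all $i$. Thus (11) is inconsistent whenever no $j$ yields a point.

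$2^0$) Start at $x_0$. At the current point $x$, apply $1^0$ with $b_i=-\varepsilon$ and $\kappa=\varepsilon/2$. If (11) is proved inconsistent, then $x$ is an $(\varepsilon,\delta)$-point and we stop. Otherwise we move to $x+v$. By (2), this point is feasible and $f_0$ has decreased by at least $\varepsilon/2$. There are at most $2\Delta/\varepsilon$ moves. □

*Remark 1* Like other Fritz John conditions, Definition 2 holds trivially when the constraints leave no room for a strictly feasible step. A variant of Karush–Kuhn–Tucker type avoids this at the price of a small infeasibility $\varepsilon'$. Suppose that (A) holds with $S$ replaced by $\{x\in X\mid f_i(x)\le\varepsilon',\ i\ge1\}$, and that $\Delta$ is a known bound for the objective gap on this set. Use $1^0$ with

$$b_0=-\varepsilon,\qquad b_i=\max(0,f_1(x),\dots,f_m(x))\ \ (i\ge1),\qquad \kappa=\min\Big(\frac\varepsilon2,\frac{\varepsilon'}{1+2\Delta/\varepsilon}\Big).$$

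Each move lowers $f_0$ by at least $\varepsilon/2$ and raises the infeasibility by at most $\kappa$. After at most $2\Delta/\varepsilon$ moves we reach an $\varepsilon'$-feasible point at which (11) is inconsistent. No margin is now required in the constraints, and the cost remains polynomial in $n$ and $m$ for fixed $\varepsilon,\varepsilon',\Delta$.

*Remark 2* Theorem 3 also covers the Clarke regular Lipschitz data given as finite maxima of functions satisfying (A). We use one model for each piece, and $m$ counts the pieces. The model of a piece $f_{0j}$ of the objective has constant term $f_{0j}(x)-f_0(x)$.

For the lower bound we use the following hypothesis, in its randomized bounded-occurrence form.

**Gap exponential time hypothesis** [9,17] *There are $\alpha,\zeta>0$ and an integer $D$ with the following property. Consider 3-CNF formulas in $n$ variables, each variable occurring at most $D$ times. No randomized algorithm running in time $O(2^{\alpha n})$ distinguishes, with probability at least $2/3$, the satisfiable formulas from those in which every assignment violates at least $\zeta n$ clauses.*

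**Theorem 4** (Optimality of the exponent) *Assume this hypothesis. There is $c>0$ with the following property. Fix $\omega$ and positive rationals $\delta\le1$ and $\varepsilon$ with $\rho(\delta)\le\varepsilon\le c\delta^2$. Then no randomized Turing algorithm finds an $(\varepsilon,\delta)$-point, with probability at least $2/3$, in time $n^{O(1)}m^{c\delta^2/\varepsilon^2}$. This holds already for problems satisfying (A) with rational linear constraints, $f_0(x)=-|x|^2/4$, $x_0=0$ and $\Delta\le1$.*

In particular, one may take $\omega=0$, $\delta=1$ and any small rational $\varepsilon$.

*Proof* $1^0$) *The problem.* Take a formula with $n$ large. Adding unused variables and decreasing $\alpha$ and $\zeta$, we may assume that $n$ is a perfect square. Encode truth values by $\pm1$. A clause holds exactly when the sum of its three signed variables is at least $-1$. Write these inequalities, together with $\pm y_j\le1$, as $Ay\le\mathbf 1$. With $L=D+3$, the matrix $A$ has at most $Ln$ rows, and its absolute row and column sums give $\|A\|\le L$.

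Fix a rational $\beta\in(0,1/4)$ with $4L^2\beta<\zeta$. Put

$$h=\delta/4,\qquad k=\lfloor(\beta h/(4L\varepsilon))^2\rfloor,\qquad y=\sqrt n\,x/h.$$

For small $c$ we have $k\ge c_1\delta^2/\varepsilon^2$, where $c_1>0$ depends only on $\beta$ and $L$. Choose a perfect square $s\in[Ln/k,2Ln/k]$, and split the rows into $k$ groups of size at most $s$.

For every group $G$ and every nonnegative integer vector $z$ indexed by $G$ with $|z|\le2\sqrt s$, put $u=z/(2\sqrt s)$ and impose

$$f_{G,u}(x):=\frac{h}{L\sqrt n}\langle u,(Ay-\mathbf 1)_G\rangle-2\varepsilon\le0.$$

The gradients have norm at most one, and the origin is feasible. By (8), $m\le k12^s$.

Let $x$ satisfy the constraints and let $w$ be the positive part of $(Ay-\mathbf1)_G$. If $w\ne0$, round $2\sqrt s\,w/|w|$ down coordinatewise to obtain $z$. Then $u$ vanishes wherever $w$ does and lies within $1/2$ of $w/|w|$. Hence $\langle u,(Ay-\mathbf1)_G\rangle\ge|w|/2$, and $|w|\le4L\varepsilon\sqrt n/h$. Summing the squares over the groups gives

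$$|(Ay-\mathbf1)_+|\le\beta\sqrt n. \tag{12}$$

In particular, $y$ lies within $\beta\sqrt n$ of $[-1,1]^n$, and $|x|\le2h$. Thus $\Delta\le1$, and (A) holds when $X$ is the open ball of radius $2$.

$2^0$) *Satisfiable formulas.* Let $y^*$ be a satisfying assignment, $x^*=hy^*/\sqrt n$, and let $x$ be an $(\varepsilon,\delta)$-point. The step $v=x^*-x$ has length at most $\delta$. It satisfies the constraint inequalities of Definition 2, since $f_{G,u}(x^*)\le-2\varepsilon$ and $\rho(\delta)\le\varepsilon$. So it must violate the inequality for the objective. This gives $|x|^2>h^2-8\varepsilon$. If $c\le\beta/128$, then

$$|y|^2\ge(1-\beta)n. \tag{13}$$

$3^0$) *The converse.* Suppose that a feasible point satisfies (13). Let $y'$ be the projection of $y$ onto the cube, and let $\sigma$ be a vertex nearest to $y'$. Then $|y'|\ge(1-2\beta)\sqrt n$, and

$$|\sigma-y'|^2\le n-|y'|^2\le4\beta n.$$

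Hence $|\sigma-y|\le3\sqrt{\beta n}$, and (12) yields $|(A\sigma-\mathbf1)_+|\le4L\sqrt{\beta n}$. Each violated clause contributes an entry equal to $2$. So $\sigma$ violates at most $4L^2\beta n<\zeta n$ clauses.

$4^0$) Testing (13) at an $(\varepsilon,\delta)$-point therefore decides the gap problem. Since $k$ is fixed and $\varepsilon/\delta\le c$, the construction and the supposed algorithm together take time

$$n^{O(1)}m^{1+c\delta^2/\varepsilon^2}\le n^{O(1)}\,12^{\,2Ln(c^2+c)/c_1}.$$

For small $c$ this is $O(2^{\alpha n})$, a contradiction. □

## 4 Conditions for a second-order isolated local minimum

For $\bar x\in S$ and $|d|=1$ put

$$\sigma(d)=\max\Big\{\max_{i\in I_0(\bar x)}\langle\nabla f_i(\bar x),d\rangle,\ \max_{\lambda\in\Lambda(\bar x)}\sum\lambda_i\langle\nabla^2f_i(\bar x)d,d\rangle\Big\},$$

where $\max\emptyset=-\infty$. The sufficient condition holds exactly when $\sigma$ is positive on the unit sphere. We call $\min\sigma$ its *margin*.

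**Theorem 5** (Verification of the sufficient condition) *Let the data be $C^2$ near $\bar x\in S$, with gradients and Hessians at $\bar x$ of norm at most one, and let $0<\gamma\le1$. In an expected number of at most $(m+2)^{C/\gamma^2}$ steps, one can either prove that the sufficient condition holds or find a unit vector $d$ with $\sigma(d)\le\gamma$. In particular, if the margin exceeds $\gamma$, the method proves that $\bar x$ is an isolated local minimizer of order two.*

*Proof* Apply Theorem 1 with $\varepsilon=\gamma/4$ to the following functions, where $i$ runs over $I_0(\bar x)$:

- $\langle\nabla f_i(\bar x),v\rangle$, with $p=0$;
- $\frac12\langle\nabla^2f_i(\bar x)v,v\rangle$, with $p=\nabla f_i(\bar x)$;
- $(1-|v|^2)/2$, with $p=0$.

The polytope $\Lambda$ is the convex hull of a copy of $\Lambda(\bar x)$ and the unit vectors belonging to the first and third groups. Thus (4) says that $|v|=1$ and $\sigma(v)\le0$. If it has no solution, the sufficient condition holds. If the method returns $v$, then $|v|^2\ge1-2\varepsilon\ge1/2$, and $\sigma(v/|v|)\le4\varepsilon=\gamma$. □

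## 5 Problems with $C^{1,1}$ data

We now show that the continuity of the Hessians cannot be dropped. We use a violation of (1) that does not depend on the choice of a generalized second-order derivative.

**Definition 3** A point $\bar x\in S$ is a *$\gamma$-saddle* if

- $\nabla f_i(\bar x)=0$ for $i\in I_0(\bar x)$;
- $f_i(\bar x)\le-\gamma$ for all other $i$;
- there is a unit vector $d$ such that $t\mapsto f_i(x+td)+\gamma t^2/2$ is concave along every segment in $X$ parallel to $d$, for all $i\in I_0(\bar x)$.

At such a point $d$ is critical, and every second-order difference quotient of these functions along $d$, at any base point, is at most $-\gamma$. Under (A), testing $v=td$ with small $t$ shows that a $\gamma$-saddle is not an $(\varepsilon,\delta)$-point for some $\varepsilon$ depending only on $\gamma,\delta,\omega$. The method of Theorem 3 therefore finds a better feasible point at polynomial cost. For unconstrained $C^{1,1}$ functions, the second-order stationary points computed in [13] also exclude $\gamma$-saddles once the tolerance is below $\gamma$.

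In the next theorem, an *evaluation* returns the values and gradients of all the data at a point. At any point other than the origin, it may even return their germs.

**Theorem 6** (Exponential lower bound) *There are absolute constants $m_0$ and $\gamma,c>0$ such that the following holds for all large $n$. For every randomized algorithm making at most $e^{cn}$ evaluations, there is a problem (P) with $m_0$ constraints on the open ball $X$ of radius $3$ such that:*

(i) *the data and their gradients are $1$-Lipschitz, and $S\subseteq B$;*

(ii) *the origin is a $\gamma$-saddle;*

(iii) *with probability at least $1-e^{-cn}$, the output $x$ satisfies $\max_{i\ge1}f_i(x)\ge\gamma|x|^2$.*

Thus, with high probability, the only feasible point that the algorithm can return is the saddle itself, and an $\varepsilon$-feasible output lies within $\sqrt{\varepsilon/\gamma}$ of it.

*Proof* $1^0$) *A function of two variables.* Let $\chi$ be smooth and nonincreasing, with $\chi(t)=1$ for $t\le1/4$ and $\chi(t)=0$ for $t\ge1/2$. For $s\in\mathbf R$ and $t\ge0$, put

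$$w(s,t)=\chi(t)\Gamma(s,t)-1-s,\qquad \Gamma(s,t)=\frac1{\sqrt{1-t}}\exp\Big(\frac12-\frac{(s-1)^2}{2(1-t)}\Big),$$

where $\chi\Gamma=0$ for $t\ge1/2$. Since $\Gamma_{ss}+2\Gamma_t=0$, we have $w_{ss}+2w_t=2\chi'\Gamma\le0$.

Write $r=\sqrt{s^2+t}$. Near the origin $\log\Gamma=s-s^2/2+st+O(r^4)$, so

$$w(s,t)=st-s^3/3+O(r^4).$$

We can therefore fix $s_0>0$ with $w(s_0,s_0^2)>0$. The function $w$ is smooth, and $\chi\Gamma$ decays rapidly together with its derivatives. Combined with the expansion, this gives

$$|\partial_s^j\partial_t^lw|\le Cr^{2-j-2l}\min(r,1/r),\qquad j+l\le2,\quad r>0. \tag{14}$$

$2^0$) *Positivity at all scales.* For $R\ge2$ put

$$u(s,t)=\sum_{k\in\mathbf Z}R^{-2k}w(R^ks,R^{2k}t).$$

By (14), the series and its derivatives up to order two converge locally uniformly on $r>0$. At $(s_0,s_0^2)$ the terms with $k\ne0$ contribute $O(1/R)$. Fix $R$ so large that $u(s_0,s_0^2)>0$.

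Consider the functions $\pm(s^2-t)$ and $u_\mu(s,t)=\mu^{-2}u(\mu s,\mu^2t)$ for real $\mu\ne0$. Each of them, say $\varphi$, satisfies on $r>0$

$$\varphi_{ss}+2\varphi_t\le0,\qquad \varphi(Rs,R^2t)=R^2\varphi(s,t),\qquad |\partial_s^j\partial_t^l\varphi|\le Cr^{2-j-2l}\quad(j+l\le2). \tag{15}$$

At every point with $r>0$, one of them is positive. If $t\ne s^2$, it is one of the first two. If $t=s^2$, it is $u_\mu$ with $\mu=s_0/s$. By the compactness of $\{1\le r\le R\}$ and the scaling in (15), there are finitely many of them, $\varphi_1,\dots,\varphi_M$, and $\gamma_0\in(0,1)$ with

$$\max_i\varphi_i\ge2\gamma_0r^2. \tag{16}$$

None of these objects depends on $n$.

$3^0$) *The hidden direction.* Write $x=(s,y)\in\mathbf R\times\mathbf R^{n-1}$ and put $\Phi_i(x)=\varphi_i(s,|y|^2)$, so that $r=|x|$. For $x\ne0$, the second derivative of $\Phi_i$ in a direction $(\sigma,b)$ is

$$\varphi_{i,ss}\sigma^2+2\varphi_{i,t}|b|^2+4\varphi_{i,st}\sigma\langle y,b\rangle+4\varphi_{i,tt}\langle y,b\rangle^2.$$

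By (15), $\Phi_i$ is $C^{1,1}$ with a constant independent of $n$. Its value and gradient vanish at the origin.

For a unit vector $a\in\mathbf R^{n-1}$ put $d=(1,a)$ and $p(x)=\langle a,y\rangle$. The same formula and $|p(x)|\le|x|$ give an absolute constant $C_1\ge1$ with

$$\langle\nabla^2\Phi_i(x)d,d\rangle\le C_1|p(x)|/|x|. \tag{17}$$

Let $\tau=\gamma_0/C_1$, and let $z(x)$ be $\tau$ times the orthogonal projection of $x$ onto $d^\perp$. Define

$$\psi(x)=\begin{cases}(p^2-|z|^2)^2/p^2,&|p|>|z|,\\ 0,&|p|\le|z|.\end{cases}$$

On the first set, $\psi=p^2-2|z|^2+|z|^4/p^2$ has bounded second derivatives, and its value and gradient tend to zero at the boundary. Thus $\psi$ is $C^{1,1}$ with an absolute constant. Along $d$, the vector $z$ is constant and $p$ has derivative one. So the second derivative of $\psi$ along $d$ is at least $2$ wherever $|p|>|z|$.

Put

$$f_0=-\gamma_0|x|^2,\qquad f_i=\Phi_i-\gamma_0|x|^2-C_1\psi\quad(1\le i\le M),\qquad f_{M+1}=|x|^2-1.$$

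Where $|p|<|z|$, the right side of (17) is at most $\gamma_0$. Where $|p|>|z|$, it is at most $C_1$ and is outweighed by the term $-C_1\psi$. As $|d|^2=2$, for $i\le M$ we obtain

$$\langle\nabla^2f_i(x)d,d\rangle\le-3\gamma_0\quad\text{for almost all }x.$$

The concavity required in Definition 3 follows, with the vector $d/\sqrt2$ and the constant $\gamma_0$, first on almost all lines parallel to $d$ and then on all of them by continuity. The origin is therefore a $\gamma_0$-saddle. Dividing all the data by an absolute constant gives (i) and (ii), with $m_0=M+1$ and a smaller constant $\gamma$.

$4^0$) *The evaluations do not reveal $a$.* Suppose that $x\ne0$ and $|p(x)|\le\tau|x|/4$. Then

$$|z(x)|^2=\tau^2\big(|x|^2-(s+p)^2/2\big)\ge\tfrac7{32}\tau^2|x|^2>p(x)^2,$$

so $\psi$ vanishes near $x$. Choose $a$ uniformly on the sphere. For a fixed $x$, the standard estimate for spherical caps [15] bounds the probability that $|p(x)|>\tau|x|/4$ by $2e^{-(n-2)\tau^2/32}$.

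Run the algorithm on the data with $\psi$ omitted. Its evaluation points and its output are then independent of $a$. Take $c=\tau^2/100$. For large $n$, a union bound shows that, with probability at least $1-e^{-cn}$, the function $\psi$ vanishes near all the nonzero points among them. At the origin, $\psi$ affects neither values nor gradients.

On this event the run on the true data is identical, and (16) gives the inequality in (iii). Since the probability bound holds on average over $a$, it holds for some fixed $a$. □
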